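\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newcommand{\lr}[2]{\llbracket #1; #2 \rrbracket}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ourparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large \bf Piecewise Affine Computations on Uniform Inputs:\\ The Limits of Scalable Privacy Analysis}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A secure multi-party computation hides everything about its inputs except what follows from its output.
This remaining leakage can be measured by the conditional min-entropy of an input, but evaluating it by enumeration is out of reach on large input spaces.
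Formulas that avoid enumeration have been derived for particular auctions and affine functions with two or three inputs.
We determine how far such analyses can go for piecewise affine functions, a class that contains weighted sums, medians and digital goods auctions.
The inputs are independent and uniform on integer intervals, one of them is targeted, the output is an integer, and all numbers are written in binary.
Exact evaluation has three thresholds.
For functions with a bounded number of branches, it takes polynomial time with two inputs and is \#P-hard with three inputs and four branches.
For affine functions, it takes polynomial time with three inputs and is \#P-hard with four.
When the function is fixed and only the intervals vary, it takes polynomial time with four inputs and is NP-hard for an explicit function of five.
Approximate evaluation has no such threshold.
For any fixed numbers of inputs and branches, a randomised algorithm estimates the min-entropy within $\varepsilon$ bits in time polynomial in the bit length of the instance and in $1/\varepsilon$.
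Without the bound on the branches, estimation within any constant is NP-hard, even for two inputs.
\end{abstract}

\section{Introduction}

In Secure Multi-Party Computation (SMC) \cite{yao}, several parties evaluate a public function on private data, and the protocol discloses nothing but the result.
The result itself may still say a great deal about one party's data.
This \emph{acceptable leakage} depends on the function and not on the protocol, so it can in principle be assessed before anyone agrees to take part.

Ah-Fat and Huth proposed to assess it with conditional entropies \cite{ah17}.
Their measures sum over all inputs, which is infeasible when an input has, say, 64 bits.
They therefore looked for \emph{scalable} analyses, whose cost depends on the number of digits of the inputs and not on the number of their values.
They found a closed formula for affine functions of two unknown inputs, and asked about more parties and more general functions \cite{ah19}.
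For digital goods auctions, they obtained an exact formula with two bidders and an asymptotic one with three \cite{ah20}.

Each of these analyses is tailored to its function and stops at very few parties.
Is that a limitation of the techniques, or of the problem?
Is there one method that covers auctions, weighted sums and similar functions, for more parties?

We answer both questions for piecewise affine functions with an integer output, when the $n$ inputs are independent and uniform on intervals and one of them is targeted.
We call an analysis scalable if it runs in time polynomial in the bit length of the instance.
Table~\ref{tab} shows where exact analysis ceases to be scalable, unless $\mathrm{P}=\mathrm{NP}$.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
The instance consists of the intervals and & Polynomial time & Hard \\ \hline
a function with $\ell$ branches, $\ell\ge4$ fixed & $n\le2$ (Theorem~\ref{thm:easy}) & \#P-hard, $n\ge3$ (Theorem~\ref{thm:three})\\
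an affine function & $n\le3$ (Theorem~\ref{thm:easy}) & \#P-hard, $n\ge4$ (Theorem~\ref{thm:four})\\
nothing else: the function is fixed & $n\le4$ (Theorem~\ref{thm:fixed}) & NP-hard, $n\ge5$ (Theorem~\ref{thm:five})
\end{tabular}
\caption{Complexity of computing the leakage exactly. In the last row, the algorithm works for every piecewise affine function, and hardness holds for one explicit function.}
\label{tab}
\end{table}

The central hardness result concerns a very plain computation.
Given two integers $m$ and $b$, it is \#P-hard to compute what
\[ mx+by_1+y_2+2my_3 \]
reveals about $x$, when the four inputs are uniform over $\{1,\dots,m\}$.
The reason is that a suitable continued fraction for $b/2m$ makes three spectators imitate a weighted sum of arbitrarily many independent variables.

Our main positive result is that these obstacles disappear when a small error is allowed.
For any fixed numbers of inputs and branches, a randomised algorithm estimates the min-entropy within $\varepsilon$ bits, in time polynomial in the bit length and in $1/\varepsilon$ (Theorem~\ref{thm:approx}).
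The degree of the polynomial depends on those two numbers, and some bound on the branches is necessary (Theorem~\ref{thm:clique}).

Section~\ref{sec:related} reviews related works, Section~\ref{sec:back} sets out the model, and Section~\ref{sec:pa} defines our functions.
Sections~\ref{sec:easy} and~\ref{sec:hard} establish the first two rows of Table~\ref{tab}, and Section~\ref{sec:fixed} the third.
Section~\ref{sec:approx} treats approximation.
Sections~\ref{sec:discu} and~\ref{sec:conclu} contain a discussion and our conclusion.

\section{Related Works}
\label{sec:related}

Our results draw on four lines of research.

\ourparagraph{Leakage in Secure Multi-Party Computation}
The closest works are \cite{ah19,ah20}.
One of the three parties in \cite{ah19} is the attacker, whose input is a known constant.
We count only unknown inputs, so that work covers affine functions with $n=2$.
Baccarini, Blanton and Zou study the leakage of sums under Shannon entropy \cite{bbz}, and the McFIL tool explores the leakage of general functionalities by model counting \cite{mcfil}.

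\ourparagraph{Quantitative Information Flow}
Min-entropy leakage measures the chance of guessing a secret in one try \cite{smith}.
Bounding it is PP-hard for loop-free Boolean programs \cite{yt}, where the number of variables is unbounded.
Backes, K\"opf and Rybalchenko applied lattice point counting to the leakage of programs over integers \cite{bkr}.
When only one input is targeted, a maximum stands between two summations, and counting alone no longer suffices.

\ourparagraph{Lattice Points in Fixed Dimension}
We use the counting algorithms of Barvinok \cite{bar} and of Barvinok and Woods \cite{bw}.
Minimising the number of lattice points over translates is NP-hard for polygons with arbitrarily many edges \cite{eh}, and for polytopes in $\mathbb{R}^6$ with at most 64 vertices \cite{np}.
From the latter work of Nguyen and Pak we borrow, in Section~\ref{sec:fixed}, the idea of writing the monomials of a quadratic congruence as lattice point counts.
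They also used continued fractions to encode hard problems in few variables \cite{np2}.
Section~\ref{sec:approx} uses dyadic slacks as in \cite{chkm} and the sampling method of Karp and Luby \cite{kl}.

\ourparagraph{Sums over Rotations}
Cutting the orbit of a rotation into blocks whose lengths are denominators of convergents is a classical device of Ostrowski, Denjoy and Koksma \cite{kn}.
Well-separated blocks are known to behave like independent variables; see for instance \cite{huv}.
Section~\ref{sec:hard} proves an explicit version with prescribed weights and polynomial bit length.

\section{Background}
\label{sec:back}

We follow the model of \cite{ah17,ah20}.
Parties hold inputs $X_1,\dots,X_n$, and an attacker observes the output $O=f(X_1,\dots,X_n)$.
The \emph{target} is $X=X_1$, and the other inputs belong to \emph{spectators}.
We write $\lr{a}{b}$ for $\{a,\dots,b\}$, and logarithms are in base 2.

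\begin{assumption}
\label{ass}
The inputs are independent, and each $X_i$ is uniform on a non-empty integer interval $D_i$ whose endpoints are given in binary.
\end{assumption}

The privacy of the target is $\HH(X\mid O)=-\log\V$, where $\V=\sum_o\max_x p(x,o)$ is the conditional vulnerability.
Let $D=D_1\times\dots\times D_n$, and define
\[
N(x,o)=|\{y \mid (x,y)\in D,\ f(x,y)=o\}|,\qquad M(o)=\max_x N(x,o),\qquad W=\sum_o M(o).
\]
Then $\V=W/|D|$.
An \emph{exact analysis} computes $\V$, or equivalently the integer $W$.

Hardness is understood under polynomial-time Turing reductions.
Adding an input that $f$ ignores leaves $\V$ unchanged.
Hence algorithms carry over to smaller $n$, and hardness to larger $n$.

We rely on the following published results.

\begin{fact}[\cite{bar,bw}]
\label{fact:bw}
Fix $d$ and $e$.
Given a rational polytope $P\subset\mathbb{R}^d$ and an integer affine map $\pi\colon\Z^d\to\Z^e$, one can compute $|\pi(P\cap\Z^d)|$ in polynomial time.
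\end{fact}

By bisection, one can then also find a point of $P\cap\Z^d$ if there is one.
When $e=1$, one can find the $j$-th smallest element of the image, and hence sample the image uniformly.

\begin{fact}[\cite{stu,ver}]
\label{fact:qp}
Let $A$ be an integer matrix with $d$ columns such that $A\lambda\le0$ implies $\lambda=0$.
There are a finite arrangement of rational hyperplanes and a modulus $q$ with the following property.
On each cell of the arrangement, of any dimension, and each residue class modulo $q$, the function $\beta\mapsto|\{\lambda\in\Z^d\mid A\lambda\le\beta\}|$ agrees with a rational polynomial of degree at most $d$.
\end{fact}

\begin{fact}
\label{fact:hard}
\begin{enumerate}
\item[(a)] Given positive integers $w_1,\dots,w_r,B$, computing the volume of $\{\xi\in[0,1]^r\mid w\cdot\xi\le B\}$ is \#P-hard \cite{df}.
\item[(b)] Given positive integers $a,b,c$, deciding whether some $t\in\lr{1}{c}$ satisfies $t^2\equiv a\pmod b$ is NP-complete \cite{ma}.
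\item[(c)] For every $\delta>0$, approximating the clique number of a graph on $\nu$ vertices within a factor $\nu^{1-\delta}$ is NP-hard \cite{zuc}.
\end{enumerate}
\end{fact}

\section{Piecewise Affine Computations}
\label{sec:pa}

Many functions of interest in SMC use only additions, comparisons and multiplications by public constants.

\begin{definition}
A function $f\colon\Z^n\to\Z$ is \emph{piecewise affine with $\ell$ branches} if it is given by a binary decision tree with at most $\ell$ leaves, in which each internal node tests an affine inequality and each leaf returns an affine form.
All coefficients are integers written in binary.
\end{definition}

Affine functions are the case $\ell=1$.
The digital goods auction of \cite{ah20} sorts the bids as $x_1\ge\dots\ge x_n$ and returns a bid $x_j$ that maximises $jx_j$.
It is piecewise affine with a number of branches that depends only on $n$, as are the maximum, the median and the second-highest bid.

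The negation of an integer inequality $g\le0$ is $g\ge1$.
The points of $D$ that follow a given branch are thus the integer points of a polytope defined by at most $2n+\ell-1$ inequalities.

\section{Exact Analysis for Two and Three Parties}
\label{sec:easy}

Exact analysis is scalable when, on each branch, the spectators' inputs compatible with a pair $(x,o)$ lie on a line.
Their number can then be certified by two endpoints.

\begin{theorem}
\label{thm:easy}
Under Assumption~\ref{ass}, $\V$ can be computed in polynomial time from $f$ and the intervals
\begin{enumerate}
\item[(a)] when $n=2$ and $f$ has a fixed number $\ell$ of branches;
\item[(b)] when $n=3$ and $f$ is affine.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), let $v=1$.
In case (b), write $f=ax+by_1+cy_2+e$.
If $b=c=0$, then $\V$ is $1$ when $a\ne0$ and $1/|D_1|$ otherwise.
If not, let $v=(c,-b)/\gcd(b,c)$.
In both cases, for given $x$ and $o$, the values of $y$ that follow a given branch and yield $o$ are consecutive terms of a progression with step $v$.

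Now $W$ is the number of pairs $(o,k)$ with $1\le k\le M(o)$.
This condition holds if and only if there are a non-empty set $L$ of branches, a value $x$, and for each $j\in L$ a point $y^{(j)}$ and an integer $k_j\ge1$, such that:
\begin{itemize}
\item $(x,y^{(j)})$ and $(x,y^{(j)}+(k_j-1)v)$ lie in $D$, follow branch $j$ and yield $o$;
\item $\sum_{j\in L}k_j=k$.
\end{itemize}
For each $L$, these constraints define a polytope of bounded dimension.
The pairs $(o,k)$ therefore form a union of fewer than $2^\ell$ projections of integer points of polytopes.
An intersection of such sets is again such a set, as we see by giving each its own witness variables.
Inclusion--exclusion and Fact~\ref{fact:bw} yield $W$.
\end{proof}

\section{Hardness for Three and Four Parties}
\label{sec:hard}

We now show that one more party makes both problems \#P-hard.

\subsection{Preliminaries}

Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$.
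For positive weights $w_1,\dots,w_r$, let
\[ \Phi(w)=\E\,\Big|\sum_{i=1}^r w_iU_i\Big|. \]

\begin{lemma}
\label{lem:phi}
For positive integer weights, $\Phi(w)$ is an integer multiple of $1/E$, where $E=2^r(r+1)!\prod_iw_i$.
Computing it is \#P-hard.
\end{lemma}

\begin{proof}
An $r$-fold antiderivative of $|s|$ is $s^r|s|/(r+1)!$.
Integrating over one variable at a time gives, for all positive real weights,
\begin{equation}
\label{eq:phi}
\Phi(w)=\frac1E\sum_{\epsilon\in\{\pm1\}^r}\epsilon_1\cdots\epsilon_r\,(\epsilon\cdot w)^r\,|\epsilon\cdot w|.
\end{equation}
This proves the first claim.

Fix integer weights, let $S=\sum_iw_iU_i$, and for $v>0$ let
\[ \phi(v)=v\,\Phi(w_1,\dots,w_r,v)=\frac12\int_{-v}^v\E|S+s|\,ds. \]
As $S$ is symmetric and has a density, $\phi'(v)=\E|S+v|$ and $\phi''(v)=2\Pr(S\le v)-1$.
By Equation~(\ref{eq:phi}) with $r+1$ weights, $\phi$ is a polynomial of degree at most $r+2$ between consecutive integers $B'\ge0$ and $B'+1$.

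Since $\Phi$ is homogeneous, an oracle for integer weights evaluates $\phi$ at the points $B'+j/(r+3)$ for $j\in\lr{1}{r+3}$.
Interpolation then gives $\Pr(S\le B')$, and symmetry extends this to negative $B'$.
The volume in Fact~\ref{fact:hard}(a) equals $\Pr(S\le2B-\sum_iw_i)$.
\end{proof}

We next encode a list of weights into two integers $m$ and $b$.
Given positive integers $c_1,\dots,c_k$, consider the continued fraction
\[ \alpha=[0;a_1,\dots,a_{2k-1}]=[0;2c_1,1,2c_2,1,\dots,1,2c_k], \]
with convergents $p_j/q_j$, where $q_{-1}=0$ and $q_0=1$.
The standard formula for the error of a convergent gives
\begin{equation}
\label{eq:cf}
\alpha-\frac{p_j}{q_j}=\frac{(-1)^j}{\lambda_jq_j^2}\quad\text{with}\quad a_{j+1}\le\lambda_j\le a_{j+1}+2\qquad(0\le j<2k-1).
\end{equation}
Put $u_i=q_{2i-2}$ and $m_i=q_{2i-1}/2$.
The recurrence for the denominators becomes
\[ m_0=0,\qquad u_1=1,\qquad m_i=m_{i-1}+c_iu_i,\qquad u_{i+1}=u_i+2m_i. \]
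In particular each $m_i$ is an integer, each $u_i$ is odd, and $2m_{i-1}<u_i$.
Let $m=m_k$ and $b=p_{2k-1}$, so that
\[ \alpha=\frac{b}{2m}\qquad\text{and}\qquad1\le b\le\frac{m}{c_1}. \]
Since $2m\le\prod_j(a_j+1)$, both $m$ and $b$ have polynomial bit length.

We need two functions of period 1.
The square wave $\sigma$ equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$.
The triangle wave is $\tau(t)=4\|t\|-1$, where $\|t\|$ is the distance to the nearest integer.
For odd $u$, we have
\begin{equation}
\label{eq:waves}
\sum_{r=0}^{u-1}\sigma\Big(t-\frac ru\Big)=\sigma(ut),\qquad\qquad2\int_0^{1/2}\sigma(t-\xi)\,d\xi=\tau(t).
\end{equation}
The first identity follows from $\sigma(t)=1-2(\lfloor t+\frac12\rfloor-\lfloor t\rfloor)$ and Hermite's identity $\sum_{r=0}^{u-1}\lfloor t+r/u\rfloor=\lfloor ut\rfloor$.
The second is a direct computation.

The quantities that will govern the leakage are
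\[ \Psi(t)=\sum_{y=0}^{m-1}\sigma(t-\alpha y),\qquad\mu=\int_0^1|\Psi(t)|\,dt,\qquad\Gamma=12\sum_{i=1}^kc_i. \]
Note that $\Psi(t+\frac12)=-\Psi(t)$, and that $\Psi$ is constant on each interval $[\frac{s}{2m},\frac{s+1}{2m})$ with $s\in\Z$.
Hence $\mu$ is the average of $|\Psi(s/2m)|$ over any $m$ consecutive integers $s$.

\begin{lemma}
\label{lem:partial}
For every real $t$ and every interval $Y\subseteq\lr{0}{m-1}$, we have $|\sum_{y\in Y}\sigma(t-\alpha y)|\le\Gamma$.
\end{lemma}

\begin{proof}
Let $0\le j<2k-1$.
By Equation~(\ref{eq:cf}), for any $q_j$ consecutive values of $y$, the points $t-\alpha y$ fall one in each of $q_j$ equal half-open arcs that partition $\mathbb{R}/\Z$.
The function $\sigma$ has mean zero and is constant on all but at most two of these arcs.
These $q_j$ terms thus have a sum of absolute value at most $4$.

Greedy division writes $|Y|=\sum_je_jq_j$ with $0\le e_j\le a_{j+1}$.
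The whole sum is therefore at most $4\sum_ja_j\le\Gamma$ in absolute value.
\end{proof}

The next lemma shows that $\Psi$ is nearly a sum of triangle waves with the amplitudes that we chose.
The error does not depend on those amplitudes.

\begin{lemma}
\label{lem:waves}
For every real $t$, we have $\big|\Psi(t)-\sum_{i=1}^kc_i\,\tau(u_it)\big|\le12k$.
\end{lemma}

\begin{proof}
We show that the terms with $y\in\lr{m_{i-1}}{m_i-1}$ sum to $c_i\tau(u_it)$, up to an error of $12$.
Write $c=c_i$ and $u=u_i$.
By Equation~(\ref{eq:cf}), $\alpha=p/u+1/(\lambda u^2)$, with $p$ coprime to $u$ and $2c\le\lambda\le2c+2$.

The block consists of $cu$ consecutive integers and starts below $u$.
For $r\in\lr{0}{u-1}$, its elements with $py\equiv r\pmod u$ are therefore $y=(j+\eta_r)u$ for $j\in\lr{0}{c-1}$, where $0\le\eta_r<2$.
For such $y$,
\[ \sigma(t-\alpha y)=h_r(\xi_{r,j}),\qquad\text{where}\quad h_r(\xi)=\sigma\Big(t-\frac{r+\xi}{u}\Big)\quad\text{and}\quad\xi_{r,j}=\frac{j+\eta_r}{\lambda}. \]
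The bounds on $\lambda$ and $\eta_r$ give $j-1\le2c\,\xi_{r,j}<j+2$ and $0\le\xi_{r,j}<1$.
So the interval
\[ I_j=[0,1)\cap\Big[\frac{j-1}{2c},\frac{j+2}{2c}\Big) \]
contains both $\xi_{r,j}$ and $[\frac j{2c},\frac{j+1}{2c}]$.
Whenever $h_r$ is constant on $I_j$, we thus have
\begin{equation}
\label{eq:riemann}
h_r(\xi_{r,j})=2c\int_{j/2c}^{(j+1)/2c}h_r(\xi)\,d\xi.
\end{equation}

The map $(r,\xi)\mapsto t-(r+\xi)/u$ is a bijection from $\lr{0}{u-1}\times[0,1)$ onto $\mathbb{R}/\Z$, where $\sigma$ has two discontinuities.
Each $\xi$ lies in at most three of the intervals $I_j$.
Equation~(\ref{eq:riemann}) therefore fails for at most six pairs $(r,j)$, each time by at most $2$.
By Equation~(\ref{eq:waves}), its right-hand sides add up to
\[ 2c\int_0^{1/2}\sum_rh_r(\xi)\,d\xi=2c\int_0^{1/2}\sigma(ut-\xi)\,d\xi=c\,\tau(ut).\qedhere \]
\end{proof}

\begin{lemma}
\label{lem:mean}
We have $|\mu-\Phi(c_1,\dots,c_k)|\le14k$.
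\end{lemma}

\begin{proof}
Let $t$ and $\theta$ be uniform on $[0,1)$, independent of each other and of the $U_j$.
Define
\[ F_i=\E\,\Big|\sum_{j\le i}c_j\tau(u_jt)+\sum_{j>i}c_jU_j\Big|. \]
Then $F_0=\Phi(c_1,\dots,c_k)$, and $|\mu-F_k|\le12k$ by Lemma~\ref{lem:waves}.

Replacing $t$ by $t+\theta/u_i$ does not change $F_i$.
It turns the $i$-th term into $c_i\tau(u_it+\theta)$, which is independent of $t$ and distributed as $c_iU_i$.
Since $\tau$ is 4-Lipschitz, it moves the earlier terms by a total of at most
\[ 4\sum_{j<i}\frac{c_ju_j}{u_i}=\frac{4m_{i-1}}{u_i}\le2. \]
Hence $|F_i-F_{i-1}|\le2$ for every $i$.
\end{proof}

\begin{lemma}
\label{lem:mu}
Given $c_1,\dots,c_k$ with $k\ge2$, computing $\mu$ within an additive error of $4\Gamma/c_1$ is \#P-hard.
\end{lemma}

\begin{proof}
Take an instance $w_1,\dots,w_r$ of Lemma~\ref{lem:phi}, and let $\Omega=\sum_iw_i$ and $K=251\,\Omega E$.
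Choose $k=r+1$, $c_1=K$ and $c_{i+1}=K^2w_i$.

Then $\Gamma\le24K^2\Omega$, so $4\Gamma/c_1\le96K\Omega$.
Dropping the first weight changes $\Phi(c_1,\dots,c_k)$ by at most $K$, so Lemma~\ref{lem:mean} gives
\[ |\mu-K^2\Phi(w)|\le14k+K\le29K\Omega. \]
The approximation of $\mu$ thus determines $\Phi(w)$ within $125\,\Omega/K<1/(2E)$, and rounding recovers $\Phi(w)$ exactly.
\end{proof}

\subsection{Three-Party Piecewise Affine Functions}

It remains to make $\mu$ appear in a vulnerability.
This is immediate when comparisons are allowed.

\begin{theorem}
\label{thm:three}
Under Assumption~\ref{ass}, computing $\V$ for a given function with three inputs and four branches is \#P-hard.
\end{theorem}

\begin{proof}
Let $x$ range over $\lr{0}{2m-1}$, and $y$ and $z$ over $\lr{0}{m-1}$.
The following function has four branches:
\[
f(x,y,z)=\begin{cases}x\bmod m&\text{if }0\le x-by+2mz<m,\\-1-x&\text{otherwise.}\end{cases}
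\]
For each $x$ and $y$, exactly one integer $z$ puts $x-by+2mz$ in $\lr{0}{2m-1}$.
It lies in $\lr{0}{m-1}$ because $b\le m$.
The number of pairs $(y,z)$ that pass the test is therefore $P(x)=\frac12(m+\Psi(x/2m))$, and $P(x)+P(x+m)=m$ for $x<m$.

A negative output reveals $x$, so these outputs contribute $\sum_x(m^2-P(x))=2m^3-m^2$ to $W$.
For $o\in\lr{0}{m-1}$, we have
\[ M(o)=\max(P(o),P(o+m))=\tfrac12\big(m+|\Psi(o/2m)|\big). \]
Hence $W=2m^3-\frac12m^2+\frac12m\mu$, and Lemma~\ref{lem:mu} applies.
\end{proof}

\subsection{Four-Party Affine Functions}

We now remove the comparisons and give all parties the same domain.
Consider
\begin{equation}
\label{eq:f}
f(x,y_1,y_2,y_3)=mx+by_1+y_2+2my_3.
\end{equation}
Translating the domains only shifts the output, so we may let all inputs range over $\lr{0}{m-1}$.

\begin{lemma}
\label{lem:vuln}
Let $m\ge2$ and $b$ be constructed from $c_1,\dots,c_k$ as above.
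The vulnerability of $x$ in Equation~(\ref{eq:f}) satisfies
\[ \Big|\,\frac23m^2\V-m+\frac13-\mu\,\Big|\le\frac{4\Gamma}{c_1}. \]
\end{lemma}

\begin{proof}
Let $R(s)$ count the solutions of $by_1+y_2+2my_3=s$, so that $N(x,o)=R(o-mx)$.
A value $y_1=y$ extends to a solution exactly when $0\le s-by<2m^2$ and $(s-by)\bmod2m<m$.
The extension is then unique.
Let $Y(s)$ be the interval of those $y\in\lr{0}{m-1}$ that meet the first condition, and let $T(s)=|Y(s)|$.
We obtain
\begin{equation}
\label{eq:R}
2R(s)=\sum_{y\in Y(s)}\Big(1+\sigma\Big(\frac s{2m}-\alpha y\Big)\Big).
\end{equation}
On $J=\lr{b(m-1)}{2m^2-1}$, we have $Y(s)=\lr{0}{m-1}$.
As $b\le m$, the interval $J$ has at least $2m$ elements.
We split $2M(o)$ into the two terms
\[ T^*(o)=\max_{0\le x<m}T(o-mx)\qquad\text{and}\qquad\Delta(o)=2M(o)-T^*(o). \]

\ourparagraph{The main term}
The function $T$ is non-decreasing to the left of $J$, equals $m$ on $J$, and is non-increasing to its right.
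For each $h\in\lr{1}{m}$, the set $\{s\mid T(s)\ge h\}$ is thus an interval containing $J$.
Its translates by $0,m,\dots,m(m-1)$ leave no gaps.
So $\{o\mid T^*(o)\ge h\}$ has exactly $m(m-1)$ more elements.
Summing over $h$ and using $\sum_sT(s)=2m^3$, we get
\[ \sum_oT^*(o)=2m^3+m^2(m-1)=3m^3-m^2. \]

\ourparagraph{The fluctuation}
Equation~(\ref{eq:R}) and Lemma~\ref{lem:partial} give $|2R(s)-T(s)|\le\Gamma$, and hence $|\Delta(o)|\le\Gamma$ for all $o$.
Moreover, $\Delta$ vanishes outside $\lr{0}{3m^2+bm-1}$.

The summands in Equation~(\ref{eq:R}) are non-negative.
So $2R(s)\le m+\Psi(s/2m)$ for all $s$, with equality on $J$.
Now let $o$ lie in
\[ I=\lr{b(m-1)+m}{3m^2-2m-1}. \]
Then two consecutive values of $x$ in $\lr{0}{m-1}$ satisfy $o-mx\in J$.
Since $\Psi((o-mx)/2m)=(-1)^x\Psi(o/2m)$, one of them attains the largest possible value, and
\[ \Delta(o)=|\Psi(o/2m)|\qquad(o\in I). \]

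\ourparagraph{Conclusion}
We compare $\sum_o\Delta(o)$ with $\sum_{o=0}^{3m^2-1}|\Psi(o/2m)|=3m^2\mu$.
The terms agree on $I$.
At most $5bm$ other values of $o$ contribute, and each contributes a difference of at most $2\Gamma$.
Therefore
\[ |2W-(3m^3-m^2)-3m^2\mu|\le10\,\Gamma bm\le10\,\Gamma m^2/c_1. \]
Dividing by $3m^2$ and using $W=m^4\V$ proves the lemma.
\end{proof}

We can now state our main hardness result.

\begin{theorem}
\label{thm:four}
Given positive integers $m$ and $b$ in binary, it is \#P-hard to compute the vulnerability of $X$ given
\[ O=mX+bY_1+Y_2+2mY_3, \]
where the four inputs are independent and uniform over $\lr{1}{m}$.
\end{theorem}

\begin{proof}
From $c_1,\dots,c_k$ with $k\ge2$, we compute $m\ge2$ and $b$ in polynomial time.
By Lemma~\ref{lem:vuln}, $\V$ determines $\mu$ within $4\Gamma/c_1$.
We conclude by Lemma~\ref{lem:mu}.
\end{proof}

\section{Fixed Functions}
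\label{sec:fixed}

In Section~\ref{sec:hard}, the coefficients grow with the domains.
In an auction such as that of \cite{ah20}, the function stays the same and only the domains grow.
The threshold then moves up by one party.

\subsection{Four Parties}

With at most four parties, $N$ is essentially quadratic in $x$, and its maximiser can be located by linear formulas.

\begin{theorem}
\label{thm:fixed}
Let $f$ be a fixed piecewise affine function of $n\le4$ inputs.
Under Assumption~\ref{ass}, $\V$ can be computed in time polynomial in the bit length of the intervals.
\end{theorem}

\begin{proof}
Let $e$ be the vector of the endpoints.
We regard $N$ as a function of the integer point $(x,o,e)$, equal to $0$ when $x\notin D_1$.

\ourparagraph{The shape of $N$}
Consider a branch that returns $ax+b\cdot y+c$.
If $b\ne0$, a fixed unimodular change of variables turns $b\cdot y$ into $gy_1'$ for a non-zero integer $g$.
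The branch contributes nothing unless $g$ divides $o-ax-c$.
In that case $y_1'$ is determined, and the branch contributes a count as in Fact~\ref{fact:qp}, in at most two variables and with $\beta$ affine in $(x,o,e)$.
If $b=0$, the branch contributes a count in at most three variables.
It does so only on the hyperplane $o=ax+c$, which we call \emph{special}.

By Fact~\ref{fact:qp}, there are thus a fixed arrangement, which includes the special hyperplanes, and a fixed modulus $q$, such that $N$ is a polynomial on each cell and residue class.
Its degree is at most $3$, and at most $2$ if the cell lies in no special hyperplane.

Call an output \emph{exceptional} if some branch returns it as a constant.
There are boundedly many such outputs.
For each of them, we obtain $M(o)$ by maximising boundedly many univariate polynomials over arithmetic progressions.
This takes polynomial time, by locating the roots of their derivatives.

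\ourparagraph{The best guess}
Let $o$ be non-exceptional with $M(o)>0$, and let $x^*$ be the largest maximiser of $N(\cdot,o,e)$.
Consider the segment on which $x$ runs from $x^*-q$ to $x^*+q$.
If it meets a hyperplane of the arrangement whose equation involves $x$, then $x^*$ is within $q$ of the solution of that equation.

Otherwise the segment lies in one cell, and this cell lies in no special hyperplane.
At $x^*-q$, $x^*$ and $x^*+q$, the function $N$ then agrees with one polynomial $P$ of total degree at most $2$, and
\[ P(x^*-q)\le P(x^*)>P(x^*+q). \]
So the coefficient of $x^2$ in $P$ is a negative constant, and $x^*$ is within $q$ of the vertex of the parabola.
This vertex is an affine function of $(o,e)$.

In both cases, $x^*$ is within $q$ of an affine function from a fixed list.
After adding integer shifts to the list, we obtain fixed rational affine functions $\xi_1,\dots,\xi_s$ such that, for all non-exceptional $o$,
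\[ M(o)=\max_iN(\lfloor\xi_i(o,e)\rfloor,o,e). \]

\ourparagraph{The sum}
Given $e$, restrict $o$ to a residue class modulo a suitable fixed multiple of $q$.
Each $\lfloor\xi_i(o,e)\rfloor$ is then affine in $o$ and constant modulo $q$.
The range of outputs splits into boundedly many intervals on which each of the $s$ candidates is a polynomial in $o$ of degree at most $3$.
We split further at the real roots of their non-zero differences, whose integer parts can be found in polynomial time.
On each remaining piece $M$ is a known polynomial, which we sum in closed form.
\end{proof}

\subsection{Five and Six Parties}

With one more party, $N$ can be cubic, and the best guess can follow a parabola.
Consider the fixed function
\[
f_5(x,t,u,v,p)=\begin{cases}
p&\text{if }t>x,\ 1\le u\le t\text{ and }1\le v\le t,\\
p&\text{if }t\le x,\ u\ge1\text{ and }1\le v\le p,\\
p&\text{if }t\le x,\ u=0\text{ and }v<0,\\
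0&\text{otherwise.}
\end{cases}
\]

\begin{theorem}
\label{thm:five}
Under Assumption~\ref{ass}, computing $\V$ for $f_5$ from the five intervals is NP-hard.
\end{theorem}

\begin{proof}
Let $a\ge0$ and $1\le c\le b$.
Take the domains
\[ x\in\lr{0}{c},\quad t\in\lr{1}{c},\quad u\in\lr{0}{b},\quad v\in\lr{-a}{b},\quad p\in\lr{1}{b}. \]
For $o\in\lr{1}{b}$, counting the pairs $(u,v)$ for each $t$ gives
\[ N(x,o)=\sum_{t=1}^x(a+bo)+\sum_{t=x+1}^ct^2. \]
As $t^2$ is increasing, the best $x$ selects the larger summand for every $t$.
The remaining count $N(x,0)=|D|/(c+1)-\sum_{o=1}^bN(x,o)$ is an explicit cubic polynomial in $x$, so $M(0)$ can be computed in polynomial time.
From $W$ we therefore obtain
\[ F(a)=W-M(0)=\sum_{o=1}^b\sum_{t=1}^c\max(a+bo,\,t^2). \]
For $a\ge1$, the second difference $F(a+1)-2F(a)+F(a-1)$ counts the pairs $(o,t)$ in this range with $t^2=a+bo$.

In Fact~\ref{fact:hard}(b) we may assume $1\le a\le b$ and $c\le b$.
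Every solution then satisfies $t^2=a+bo$ with $o\in\lr{0}{b}$.
The case $o=0$ is checked directly, so three values of $\V$ decide the instance.
\end{proof}

This reduction uses different intervals for different parties.
In \cite{ah20}, all inputs range over $\lr{1}{m}$ and a formula in $m$ is sought.
Even there, an efficient exact method for all fixed functions would break RSA.
Let
\[
f_6(x,t,u,v,w,p)=\begin{cases}
p&\text{if }t\le x,\ v=1\text{ and }w\le p,\\
p&\text{if }t>x,\ u\le t,\ v\le p\text{ and }w\le p,\\
0&\text{otherwise.}
\end{cases}
\]

\begin{theorem}
\label{thm:six}
Let $\V(m)$ be the vulnerability for $f_6$ when all inputs are independent and uniform over $\lr{1}{m}$.
If $m$ is a product of two distinct primes, these can be computed in polynomial time from $m$, $\V(m-1)$, $\V(m)$ and $\V(m+1)$.
\end{theorem}

\begin{proof}
For $o\in\lr{1}{m}$, we have $N(x,o)=\sum_{t=1}^xmo+\sum_{t=x+1}^mto^2$.
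Since $m\ge o$, the maximum over $x\in\lr{1}{m}$ is $M(o)=o\sum_{t=1}^m\max(m,to)$.
As before, $N(x,0)$ is an explicit polynomial in $x$ and $M(0)$ is easy to compute.
So $\V(m)$ yields
\[ F(m)=W-M(0)-\sum_{o,t=1}^mto^2=\sum_{o,t\ge1}o\max(m-to,\,0). \]
The second difference $F(m+1)-2F(m)+F(m-1)$ is the sum of the divisors of $m$.
For $m=p_1p_2$, it equals $m+1+p_1+p_2$, which determines $p_1$ and $p_2$.
\end{proof}

\section{Approximate Analysis for Multi-Party Computations}
\label{sec:approx}

A participant rarely needs $\V$ exactly.
However, $\V$ is often exponentially small in the bit length, so an additive estimate of $\V$ says little about $\HH(X\mid O)$.
We need a small \emph{relative} error.
We first approximate each $M(o)$, and then sample outputs with probability roughly proportional to $M(o)$.

\subsection{Preliminaries}

Fix $n\ge2$ and $\ell$, and put
\[ d=n-1,\qquad k=2n+\ell+1,\qquad\kappa=k^d(4k)^k. \]
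The spectators' inputs $y$ for which $(x,y)$ lies in $D$, follows branch $j$ and yields $o$ form a set
\[ S_j(x,o)=\{y\in\Z^d\mid A_jy\le\beta_j(x,o)\}. \]
Here $A_j$ is an integer matrix with $k$ rows, some of which may be zero, and $\beta_j$ is an integer affine map.
The equation for the output is written as two inequalities.
We have $N(x,o)=\sum_j|S_j(x,o)|$.

The \emph{slack} of $y\in S_j(x,o)$ is the non-negative vector $s(y)=\beta_j(x,o)-A_jy$.
All slacks have entries at most $2^L$, where $L$ is polynomial in the size of the instance.
A \emph{level} is a vector in $\{0,1,2,4,\dots,2^L\}^k$.
To each $y$ we assign the largest level $w\le s(y)$, so that $w\le s(y)\le2w$.
Finally, let
\[ B_j(w)=\{\lambda\in\Z^d\mid-w\le A_j\lambda\le w\}. \]
This set is finite, because $A_j$ includes the constraints of the domains.

\begin{lemma}
\label{lem:anchor}
Let $S=S_j(x,o)$, and let $w$ be a level.
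\begin{enumerate}
\item[(a)] If some $y\in S$ has $s(y)\ge w$, then $|B_j(w)|\le|S|$.
\item[(b)] $|B_j(2kw)|\le(4k)^k|B_j(w)|$.
\item[(c)] For each residue class $C$ of $\Z^d$ modulo $k$ that meets $S$, there is a point $y_C\in S$ whose level $w_C$ satisfies $S\cap C\subseteq y_C+B_j(2kw_C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $y+B_j(w)\subseteq S$.

For (b), cut the box $[-2kw,2kw]$ into at most $(4k)^k$ boxes with side lengths $w$.
If $A_j\lambda$ and $A_j\lambda'$ lie in the same small box, then $\lambda-\lambda'\in B_j(w)$.

For (c), choose for each row $i$ a point $y^{(i)}\in S\cap C$ whose $i$-th slack is maximal.
Let $y_C$ be the average of these $k$ points.
It is integral because they are congruent modulo $k$, and it lies in $S$ by convexity.
Its $i$-th slack is at least $1/k$ times that of $y^{(i)}$.
Every $y\in S\cap C$ thus satisfies $0\le s(y)\le k\,s(y_C)\le2kw_C$.
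Since $A_j(y-y_C)=s(y_C)-s(y)$, we get $y-y_C\in B_j(2kw_C)$.
\end{proof}

\subsection{Approximating the Best Guess}

Lemma~\ref{lem:anchor} lets us describe almost all of $S_j(x,o)$ by boundedly many points, each with a shape taken from a short list.

\begin{lemma}
\label{lem:guess}
Given $f$, the intervals, an output $o$ and $\varepsilon\in(0,1)$, one can deterministically find $\hat x(o)\in D_1$ with
\[ N(\hat x(o),o)\ge(1-\varepsilon)M(o), \]
in time polynomial in the bit length and in $1/\varepsilon$.
\end{lemma}

\begin{proof}
Let $Q=\lceil k\kappa/\varepsilon\rceil$.
Take a branch $j$, a level $w$, a row $i$ and $a\in\lr{0}{Q}$.
Let $\gamma_{j,w,i}(a)$ be the least integer $g\ge0$ such that at least a fraction $a/Q$ of the points $\lambda\in B_j(2kw)$ satisfy $(A_j\lambda)_i\le g$.
We compute it by bisection with Fact~\ref{fact:bw}.
Let $G_j$ be the set of vectors $(\gamma_{j,w,i}(a_i))_{i=1}^k$, over all $w$ and all $a_1,\dots,a_k$.
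It has at most $(L+2)^k(Q+1)^k$ elements.

\ourparagraph{The algorithm}
Consider the $\ell k^d$ pairs $(j,C)$, where $C$ is a residue class modulo $k$.
A \emph{plan} assigns to some of them a vector $g\in G_j$ and a residue class $C'$.
There are polynomially many plans.
A value $x\in D_1$ \emph{realises} a plan if, for each assigned pair, some $y\in S_j(x,o)\cap C'$ has $s(y)\ge g$.

Realisability is an integer program in at most $1+\ell k^dd$ variables.
For each realisable plan, we find one value $x$ that realises it and compute $N(x,o)$, both by Fact~\ref{fact:bw}.
We return the best value found.

\ourparagraph{Correctness}
For an assigned pair, let $\Lambda_{j,C}=\{\lambda\in C-C'\mid A_j\lambda\le g\}$.
If $x$ realises the plan with witness $y$, then $y+\Lambda_{j,C}\subseteq S_j(x,o)\cap C$.
Hence every $x$ that realises the plan has $N(x,o)\ge\sum|\Lambda_{j,C}|$, the sum being over the assigned pairs.
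It suffices to exhibit a realisable plan for which this sum is at least $(1-\varepsilon)M(o)$.

Let $x^*$ attain $M(o)$, and write $S_j=S_j(x^*,o)$.
For each pair with $S_j\cap C\ne\emptyset$, take $y_C$ and $w=w_C$ from Lemma~\ref{lem:anchor}(c).
Let $C'$ be the class of $y_C$, and let $s=s(y_C)$.
Let $\rho_i$ be the fraction of the points $\lambda\in B_j(2kw)$ with $(A_j\lambda)_i\le s_i$, and choose $g_i=\gamma_{j,w,i}(\lfloor Q\rho_i\rfloor)$.
Then $g\le s$, so $x^*$ realises the plan.
Moreover, for each $i$, less than a fraction $1/Q$ of $B_j(2kw)$ satisfies $g_i<(A_j\lambda)_i\le s_i$.

Every point of $S_j\cap C$ has the form $y_C+\lambda$, with $\lambda\in B_j(2kw)\cap(C-C')$ and $A_j\lambda\le s$.
By Lemma~\ref{lem:anchor}(a) and (b), the number of such $\lambda$ outside $\Lambda_{j,C}$ is at most
\[ \frac kQ\,|B_j(2kw)|\le\frac kQ\,(4k)^k|S_j|. \]
Over the $k^d$ classes, we lose at most $(k\kappa/Q)|S_j|\le\varepsilon|S_j|$ points.
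Summing over $j$ completes the proof.
\end{proof}

\subsection{Estimating the Min-Entropy}

We can now prove our main positive result.

\begin{theorem}
\label{thm:approx}
Fix $n$ and $\ell$.
There is a randomised algorithm that takes a function of $n$ inputs with $\ell$ branches, intervals as in Assumption~\ref{ass}, and $\varepsilon,\delta\in(0,1)$.
With probability at least $1-\delta$, it returns a number within $\varepsilon$ of $\HH(X\mid O)$.
Its running time is polynomial in the bit length of the instance, in $1/\varepsilon$ and in $\log(1/\delta)$.
\end{theorem}

\begin{proof}
There are at most $\nu=\ell(L+2)^k$ pairs $(j,w)$ of a branch and a level.
Let $E_{j,w}$ be the set of outputs $o$ such that, for some $x$, some $y\in S_j(x,o)$ has $s(y)\ge w$.
It is a projection of the integer points of a polytope in the variables $(x,y,o)$.
By Fact~\ref{fact:bw}, we can count it, sample it and test membership in it.
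Define
\[ U(o)=\sum_{(j,w)\,:\,o\in E_{j,w}}|B_j(w)|,\qquad Z=\sum_oU(o)=\sum_{j,w}|B_j(w)|\,|E_{j,w}|. \]
Both are computable in polynomial time.

By Lemma~\ref{lem:anchor}(a), each term of $U(o)$ is at most $M(o)$.
By parts (b) and (c), each non-empty $S_j(x,o)$ has at most $\kappa|B_j(w)|$ elements, for some level $w$ with $o\in E_{j,w}$.
Therefore
\begin{equation}
\label{eq:sandwich}
U(o)/\nu\le M(o)\le\kappa\,U(o).
\end{equation}

Draw $(j,w)$ with probability $|B_j(w)|\,|E_{j,w}|/Z$, and then draw $o$ uniformly from $E_{j,w}$.
Each output is obtained with probability $U(o)/Z$.
Apply Lemma~\ref{lem:guess} with accuracy $\eta=\varepsilon/8$, and let
\[ \zeta=N(\hat x(o),o)/U(o). \]
Then $(1-\eta)W/Z\le\E\zeta\le W/Z$.
Equation~(\ref{eq:sandwich}) gives $0\le\zeta\le\kappa$ and $W/Z\ge1/\nu$.

Let $\bar\zeta$ be the mean of $\lceil(\kappa\nu/\eta)^2\ln(4/\delta)\rceil$ independent samples.
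By Hoeffding's inequality, $|\bar\zeta-\E\zeta|\le\eta/\nu$ except with probability $\delta/2$.
In that case
\[ (1-2\eta)W\le Z\bar\zeta\le(1+\eta)W, \]
so $-\log(Z\bar\zeta/|D|)$ is within $\varepsilon/2$ of $\HH(X\mid O)$.
We evaluate this logarithm within $\varepsilon/2$.

Finally, the draws are made from fair coins by rejection.
Capping the number of attempts at a polynomial adds at most $\delta/2$ to the probability of failure.
\end{proof}

The dependence on $1/\varepsilon$ cannot be improved to a polynomial in $\log(1/\varepsilon)$ for $n\ge4$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
Indeed, polynomially many digits of $\HH(X\mid O)$ determine the integer $W$ in Theorem~\ref{thm:four}.
The bound on the branches cannot be removed either.

\begin{theorem}
\label{thm:clique}
Under Assumption~\ref{ass}, when $n=2$ and the number $\ell$ of branches is part of the instance, estimating $\HH(X\mid O)$ within $\frac13\log\ell$ is NP-hard.
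\end{theorem}

\begin{proof}
Take a graph on $\lr{1}{\nu}$ with clique number $\omega$.
Assign distinct primes $p_e$ of polynomial size to its non-edges, and let $P$ be their product.
For a vertex $j$, let $C_j$ consist of those $s\in\lr{0}{P-1}$ such that, for each non-edge $e$ at $j$, the residue $s\bmod p_e$ is $0$ if $j$ is the smaller end of $e$ and $1$ otherwise.
By the Chinese Remainder Theorem, each $C_j$ is an arithmetic progression, and a family of them has a common point exactly when its vertices form a clique.

Let $Y=\sum_j|C_j|$, and let $\psi\colon\lr{1}{Y}\to\lr{0}{P-1}$ list the progressions one after the other.
For $x\in\lr{0}{P-1}$, define $f(x,y)=(x+\psi(y))\bmod P$.
This function has $\ell=2\nu$ branches and polynomial size.

Here $N(x,o)$ is the number of sets $C_j$ that contain $(o-x)\bmod P$.
Thus $M(o)=\omega$ for each of the $P$ outputs, and $\V=\omega/Y$.
The estimate would confine $\omega$ to an interval whose endpoints have ratio $(2\nu)^{2/3}$, which is NP-hard by Fact~\ref{fact:hard}(c).
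\end{proof}

\section{Discussion}
\label{sec:discu}

Ah-Fat and Huth ask whether an attacker with limited computing power can reach the theoretical vulnerability \cite{ah20}.
Under Assumption~\ref{ass}, the answer depends on the branches.
For fixed $n$ and $\ell$, the attacker of Lemma~\ref{lem:guess} runs in polynomial time and succeeds with probability at least $(1-\varepsilon)\V$.
So the hardness of computing $\V$ gives the participants no protection.
For the functions of Theorem~\ref{thm:clique}, a guess $x$ exhibits a clique of size $N(x,o)$, and the output is uniform.
An attacker who succeeds with probability $c\V$ therefore finds a clique of expected size $c\,\omega$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time attacker does so on all these functions for a constant $c>0$.

Our results also explain why the digital goods auction was tractable.
When the bidders share a domain, Lemma~1 of \cite{ah20} shows that the price is a best guess.
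The maximum then disappears from $W$, which becomes a plain count of lattice points.
Our hardness results do not apply to that function.
They show that its exact analysis cannot be extended to all functions built from the same operations.

Some questions remain open.
The exponent in Theorem~\ref{thm:approx} grows very quickly with $n$ and $\ell$, so the theorem establishes scalability in the size of the domains and does not yet provide a practical tool.
We do not know whether its randomness can be removed.
For fixed functions on one common domain $\lr{1}{m}$, Theorems~\ref{thm:fixed} and~\ref{thm:six} leave the case of five parties unsettled.
We have not treated non-uniform priors or products of private inputs.

\section{Conclusion}
\label{sec:conclu}

We studied the cost of measuring what a piecewise affine computation reveals about one of its independent, uniform inputs.
Exact analysis is scalable up to two parties for functions with boundedly many branches, up to three for affine functions, and up to four for each fixed function.
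In each setting, one more party is enough for a \#P-hard or NP-hard problem.
In contrast, for any fixed numbers of parties and branches, one randomised method estimates the min-entropy within $\varepsilon$ bits, in time polynomial in the bit length and in $1/\varepsilon$.

\end{document}
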